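# Online Linear Optimization with a Fixed Sparse Support and Changing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner uses $k$ out of $d$ coordinates in each of $T$ rounds and receives semi-bandit feedback. We ask how well it can compete with a comparator that keeps one set of $k$ coordinates but refits its weights on each of $m$ unknown time intervals. Suppose that the weights lie in the unit $L_b$ ball, the losses lie in $[-1,1]^d$ and are fixed in advance, $m$ is known, and $T\ge\max\{m,d\}$. We prove a lower bound, and give a matching algorithm, showing that the minimax regret is

$$k^{1-1/b}\sqrt{T\Big(m+\frac dk\min\{m,k\}^{\max\{0,\,2/b-1\}}\Big)}$$

up to logarithmic factors. Thus for $b\ge2$ the cost of selecting features and the cost of tracking weights add. We also show that they multiply, for every $b$, if the support may change or the adversary is adaptive.

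**Keywords:** Online learning, semi-bandit, sparsity, switching regret, lower bounds

## 1. Introduction

Imagine a predictor that can afford to read only a few of many sensors in each round. The informative sensors may stay the same for years, while the right way to combine their readings changes with the season. A fixed sparse predictor is then a weak benchmark. It is more natural to compare with one that keeps its sensors and occasionally changes their weights.

Wang, Lu and Lin (2019) formulated the underlying game. In each round the learner plays a vector with at most $k$ nonzero entries and $L_b$-norm at most one. It suffers a linear loss and sees the loss vector only on the support of its action. Their algorithm has regret $\tilde O(d\sqrt{k^{1-1/b}T})$ against a fixed vector. Their experiments also use a stronger baseline, called the "oracle", which is given the best subset of features and adapts its weights over time. They find their algorithm competitive with it, but prove no guarantee against such a baseline.

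We ask how far their theorem can be improved in this direction. Our comparator chooses one support and, on each of $m$ intervals, arbitrary weights on that support, all in hindsight. The usual approach to switching regret pays for a new search in every interval, which multiplies the static regret by $\sqrt m$. It is not clear that a fixed support helps. A good coordinate may have mean zero over the whole game, and the learner can examine it only by giving up another coordinate.

**Our results.** Let $a$ satisfy $1/a+1/b=1$, and put

$$B=k^{1/a},\qquad M=m+\frac dk\min\{m,k\}^{\max\{0,\,2/b-1\}}. \tag{1}$$

For an oblivious adversary, known $m$, and $T\ge\max\{m,d\}$, the minimax regret is $\tilde\Theta(B\sqrt{MT})$ for all $k\le d$ and $b\in[1,\infty]$ (Theorems 2 and 7). Under these assumptions, and up to logarithmic factors, this has three consequences.

- The bound of Wang, Lu and Lin can be guaranteed against $m$ intervals exactly when $m\lesssim d^2/B$.
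- For $b\ge2$, the optimal regret does not grow until $m$ reaches $d/k$. In their experimental setting $b=2$, it is $\sqrt{(d+km)T}$.
- For $b<2$, the cost of selection grows as $m^{1/b-1/2}$ until $m=k$, and then stops growing.

If the support may change, or if the adversary may react to past actions, the minimax regret becomes $\tilde\Theta(B\min\{T,\sqrt{mdT/k}\})$ (Theorems 8 and 9). The logarithmic factor in our main upper bound is large, and we have not tried to optimize it.

**Related works.** Static regret is well understood for binary semi-bandits (Audibert et al., 2014) and for prediction with limited advice (Seldin et al., 2014). These resemble the cases $b=\infty$ and $b=1$ with $m=1$. The multiplicative bound for switching bandits, and the change-of-measure argument in our Lemma 1, go back to Auer et al. (2002).

The closest works concern comparators that switch among a few experts or arms. Bousquet and Warmuth (2002) treat full information, and Zheng et al. (2019) treat bandits with sparse losses. Azizi et al. (2022) improve on the multiplicative bound for piecewise stationary bandits with many intervals. Their additive square-root bound needs known interval boundaries and identifiable optimal arms. In these works an action is a single expert or arm. Our actions have $k$ real weights coupled by two constraints, and we know of no published bound that exploits a fixed support in this setting. A different gap between oblivious and adaptive adversaries arises when the number of switches is unknown (Marinov and Zimmert, 2021; Zhang, 2026).

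Our algorithm borrows several ideas:

- Its forecaster uses defensive forecasting (Vovk et al., 2005), with the variational-inequality step of Farina and Perdomo (2026). Acting on forecasts that pass decision-dependent tests follows Noarov et al. (2025).
- Its sampling rule is a form of inverse gap weighting (Abe and Long, 1999). Random trials on dyadic intervals are also used by Zhang (2026).
- Its irrevocable selection of coordinates follows Awerbuch et al. (1996) and Alon et al. (2009).
- Its layers are in the spirit of Streeter and Golovin (2008) and Peng and Zhang (2023).

The main new step is to turn forecasts into prices for the two constraints, so that coordinates can be evaluated one at a time.

## 2. Preliminaries

Write $[d]=\{1,\dots,d\}$. For a vector $x$, let $|x|$ be its entrywise absolute value and $x_H$ its restriction to a set $H$. The unit vectors are $\mathbf e_i$, and $\mathrm{sign}(0)=1$. The feasible set is

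$$\mathcal K=\{x\in\mathbb R^d:\|x\|_0\le k,\ \|x\|_b\le1\}.$$

Every $x\in\mathcal K$ has $\|x\|_1\le B$. The norm $\|z\|_*=\max_{x\in\mathcal K}\langle x,z\rangle$ is the $L_a$-norm of the $k$ largest entries of $|z|$.

We work with gains $g_t\in[-1,1]^d$, the negatives of the losses. In round $t$ the learner chooses a set $Q_t$ of at most $k$ coordinates and a vector $x_t\in\mathcal K$ supported in $Q_t$. It gains $\langle x_t,g_t\rangle$ and sees $g_{t,i}$ for $i\in Q_t$. Wang, Lu and Lin require $Q_t$ to equal the support. Our lower bounds apply to that model directly. For the upper bounds, scale $x_t$ by $1-1/T$ and replace its zeros in $Q_t$ by $1/(kT)$, at total cost at most $2B$.

A *comparator* is a sequence $u_1,\dots,u_T\in\mathcal K$ that is supported in one set $S$ of size $k$ and is constant on each of at most $m$ intervals, called *pieces*, which partition $[T]$. The regret is

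$$\mathbb E\sum_{t=1}^T\langle u_t-x_t,g_t\rangle .$$

The minimax regret takes the worst case over adversaries and comparators. The learner knows $d,k,b,m,T$, but not $S$ or the pieces. Until Section 5 the adversary is oblivious, meaning that the gains are fixed before the game.

Let $\Lambda=\log_2(4dT)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $\Lambda$. "With high probability" means with probability at least $1-(4dT)^{-c}$ for a large constant $c$. We use such events only for quantities bounded by a fixed polynomial in $dT$, so their failure changes an expectation by at most one.

We use two standard facts.

- A martingale with increments bounded by $r$ and total conditional variance at most $V$ stays within $O(\sqrt{V\Lambda}+r\Lambda)$ of its start with high probability (Freedman, 1975).
- On a convex set of diameter $r$, with gradients of norm at most $G$, online projected gradient ascent has regret $O(rG\sqrt n)$ after every number $n$ of steps. With a fixed step $\eta$ and initial point $0$, its regret against $x$ is at most $\|x\|_2^2/(2\eta)+\eta G^2n/2$ (Zinkevich, 2003).

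## 3. Hiding the Sparse Leaders

The comparator need not use its whole support at once. It can divide the support among several pieces and force a new search in each. This pays off when $b<2$, because a small set of coordinates then retains enough of the value of a large one.

Let $\bar a=\min\{a,\log_2(2k)\}$. The cost of one search is given by the following lemma, proved in Subsection 3.1.

**Lemma 1** *For any $s\in[k]$ and horizon $T_0$, there is a joint distribution of a gain sequence and an $s$-sparse vector $u\in\mathcal K$ under which every learner has expected regret against $u$ at least*

$$\frac{s^{1/a}}{64\bar a}\min\{T_0,\sqrt{T_0d/k}\}.$$

From it we derive our lower bound in Subsection 3.2.

**Theorem 2** *If $T\ge\max\{m,d\}$, the minimax regret against an oblivious adversary is $\Omega(B\sqrt{MT}/\bar a)$.*

### 3.1. Proof of Lemma 1

Take $s$ disjoint groups of $\lfloor d/s\rfloor\ge d/(2s)$ coordinates. For each group $r$, independently choose $\xi^r$ uniformly among the vectors $\pm\mathbf e_i$ with $i$ in the group. Let $\xi=\sum_r\xi^r$. Given $\xi$, the gains are independent signs with

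$$\mathbb E g_{t,i}=\epsilon\xi_i,\qquad \epsilon=\tfrac1{16}\min\{1,\sqrt{d/(kT_0)}\}.$$

The vector $u=s^{-1/b}\xi$ has expected gain $\epsilon s^{1/a}$ per round.

We may assume that the learner is deterministic. Fix a round, and let $\mu$ be the conditional mean of $\xi$ given the earlier observations. We claim that $\mathbb E\|\mu\|_1\le s/2$.

With $\hat\xi=\mathrm{sign}(\mu)$, we have $\mathbb E\|\mu\|_1=\sum_r\mathbb E\langle\hat\xi,\xi^r\rangle$. Let $N_r$ count the observations so far in group $r$, and let $N=4kT_0/s$. At most $s/4$ groups have $N_r>N$, and each contributes at most one.

Now fix $r$. Reveal the observations one at a time, stopping just before their number in group $r$ would exceed $N$. The vector $\hat\xi\,\mathbb 1_{N_r\le N}$ is a function of this stopped transcript. Let $\mathbb P_v$ be the law of the transcript when $\xi^r=v$, and $\mathbb P_0$ its law when group $r$ is unbiased.

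By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm\mathbf e_i})$ is at most $\epsilon^2$ times the expected number of observations of $i$ under $\mathbb P_0$. These numbers sum to at most $N$ over the group. Under $\mathbb P_0$, the average of $\langle\hat\xi,v\rangle\mathbb 1_{N_r\le N}$ over $v$ is zero. Pinsker's and Jensen's inequalities therefore give

$$\mathbb E\big[\langle\hat\xi,\xi^r\rangle\mathbb 1_{N_r\le N}\big]\le\sqrt{2\epsilon^2N\cdot 2s/d}\le\tfrac14 .$$

This proves the claim.

Since $\|\mu\|_\infty\le1$, the learner's expected gain in the round is at most

$$\epsilon\,\mathbb E\|\mu\|_a\le\epsilon\,\mathbb E\|\mu\|_1^{1/a}\le\epsilon(s/2)^{1/a}.$$

As $1-2^{-1/a}\ge1/(2a)$, the lemma follows when $a\le\log_2(2k)$. Otherwise $s^{1/a}\le2$, and we use the construction with a single group. The learner then gains at most $\epsilon\,\mathbb E\|\mu\|_1\le\epsilon/2$ per round, while $u$ gains $\epsilon$. ∎

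### 3.2. Proof of Theorem 2

We treat the two terms of $M$ separately. Unused rounds have zero gains. In each construction, averaging yields a fixed gain sequence and comparator.

First take $m$ phases of length $T_0=\lfloor T/m\rfloor$. In each round, let all coordinates equal one fresh random sign. Every learner has expected gain zero. In each phase, the better of the two vectors $\pm k^{-1/b}\sum_{i\le k}\mathbf e_i$ has expected gain at least $B\sqrt{T_0/2}$, by Khintchine's inequality. The regret is at least $\frac12B\sqrt{mT}$.

Next let $r=\min\{m,k\}$ if $b<2$, and $r=1$ otherwise. Concatenate $r$ independent copies of Lemma 1, with $s=\lfloor k/r\rfloor$ and $T_0=\lfloor T/r\rfloor\ge d/(2k)$. The resulting comparator has at most $m$ pieces and uses at most $k$ coordinates in total. The regret is

$$\Omega\Big(\frac r{\bar a}\Big(\frac kr\Big)^{1/a}\sqrt{\frac{Td}{rk}}\Big)=\Omega\Big(\frac B{\bar a}\sqrt{T\,\frac dk\,r^{2/b-1}}\Big).\qquad\blacksquare$$

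## 4. Recruit the Sparse Leaders

We now show that Theorem 2 is tight up to logarithmic factors. The algorithm has several *layers*. In each layer, a *forecaster* tracks the best weights on a small *pool* of coordinates. Several *stations* look for outside coordinates that would improve on the forecaster, and recruit some of them permanently into the pools of higher layers. If a layer has large regret, the next layer recovers a polylogarithmic fraction of it, whether or not the recruits belong to $S$. Lower layers need less accuracy, so they are played less often.

We assume $1<b<\infty$. For $b\in\{1,\infty\}$, perturb $1/b$ so slightly that the two feasible sets agree up to a factor $1+1/T$. Rescaling then costs $O(B)$, and $B$ and $M$ change by constant factors. If $k=1$, the problem does not depend on $b$, and we take $b=2$. We pad $T$ to a power of two with zero gains. We also assume $M\le T$, since otherwise the trivial bound $2BT$ suffices.

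Let $L$ be the power of two in $(T/(2M),T/M]$. Let $C_0,\dots,C_3$ be constants, each sufficiently large given the earlier ones, and set

$$\kappa=C_1\Lambda^5,\quad K=C_2k\Lambda^{10},\quad \varepsilon_l=\Big(1-\frac1{2\kappa}\Big)^{l-1},\quad \rho_l=\frac{C_3\Lambda^{11}}{\varepsilon_l^2L},\quad \Delta_l=\varepsilon_lBL. \tag{2}$$

Layer $l$ has one forecaster and at most $\Lambda^3$ stations. Each of these *modules* has rate $\rho_l$. We use the largest number $N$ of layers for which the rates of all modules sum to at most one. If $N=0$, we play arbitrarily.

> **Algorithm 1** Recruit the sparse leaders
>
> In each round $t$:
> 1. For $l=1,\dots,N$, let the pool of layer $l$ consist of $[k]$ and all coordinates recruited so far by lower layers. Its forecaster draws a forecast.
> 2. Independently choose a module to *own* the round, each with probability equal to its rate. The owner plays, and only it receives the feedback.
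> 3. With the remaining probability, play the leader of layer $N$, defined below.

Since $\rho_l\le1$, we have $\varepsilon_l^2L\ge1$, and hence $N=O(\Lambda^6)$. Each station will recruit at most $C_0k\Lambda$ coordinates, so all pools have size at most $K$. We now fix a layer, drop its index, and write $P_t$ for its pool. Note that

$$B\le\Delta,\qquad M\Delta\le\varepsilon BT .$$

**Leaders and prices.** A *forecast* is a vector $z\in[-1,1]^{P_t}$, extended by zeros. Let $F=\|z\|_*$. The $k$ pool coordinates with the largest $|z_i|$ are its *slots*, and $H_j$ denotes the $j$ lowest slots. Ties are broken by index.

The *leader* $w$ has entries $\mathrm{sign}(z_i)(|z_i|/F)^{a-1}$ on the slots and zeros elsewhere. If $F=0$, use $k^{-1/b}$ on the slots. In both cases $\|w\|_b=1$ and $w_iz_i=|w_i|^bF$. Define

$$s^j=\frac1j\Big(w_{H_j}-\frac{\|w_{H_j}\|_b^b}{b}\,w\Big),\qquad \tau^j=\langle s^j,z\rangle=\frac{\|w_{H_j}\|_b^b}{aj}F\in\Big[0,\frac F{ak}\Big].$$

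One can read $\tau^j$ as the price of vacating one of the $j$ lowest slots, after a refund for the norm that this frees. The *profit* of putting weight $v$ on an outside coordinate $i$ during an interval $I$ is

$$\Psi^j_{I,i}(v)=\sum_{t\in I}\Big(vg_{t,i}-\frac{|v|^b}{b}F_t-\tau_t^j\Big), \tag{3}$$

where the subscript $t$ refers to the forecast $z_t$ of round $t$.

**The forecaster.** Let $\alpha=\varepsilon k/K$. For a forecast $z$ and $i\in P_t$, put

$$c_i=\max\{\alpha,\vartheta-|z_i|\},\qquad p_i=\alpha/c_i,\qquad \bar z_i=|z_i|+c_i,$$

where $\vartheta\in[0,2]$ is chosen so that $\sum_ip_i=k$. Such a value exists because the sum is $|P_t|\ge k$ at $\vartheta=0$ and at most $\alpha K\le k$ at $\vartheta=2$. When the forecaster plays, it samples a $k$-set $Q$ with marginals $p_i$ and uses the weights $\mathrm{sign}(z_i)(\bar z_i/\|\bar z\|_*)^{a-1}$ on $Q$. Let $y$ be the mean of this action.

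A *test* $\phi$ equals one of the following on one interval of rounds, and is zero outside that interval:

- $\pm\mathbf e_i\mathbb 1_{i\in P_t}$, for $i\in[d]$;
- $-y_t/(2B)$, $\pm w_t/(2B)$, or $\pm js_t^j/(2B)$, for $j\in[k]$;
- $w_t/(2B)$ or $(w_t-js_t^j)/(2B)$ computed from the forecast of the *preceding* layer, if there is one.

There are $O(dT^2)$ tests. Each is a function of the current forecast and is supported in $P_t$. Each has $L_1$-norm at most one, because $|js^j|\le|w|$ entrywise.

> **Algorithm 2** Forecaster
>
> Set $W_\phi=1$ for every test, and $\eta=\rho\alpha/8$. In each round $t$:
> 1. Let $V(z)=\sum_\phi W_\phi\phi_t(z)/\sum_\phi W_\phi$. Starting at $0$, generate $dT^2$ points by repeatedly projecting $z+V(z)/T$ onto $[-1,1]^{P_t}$. Draw $z_t$ uniformly from them.
> 2. If the forecaster owns the round, play as above and set $\hat r_{t,i}=(g_{t,i}-z_{t,i})/(\rho p_{t,i})$ for $i\in Q$. In all other cases $\hat r_{t,i}=0$.
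> 3. Multiply each $W_\phi$ by $1+\eta\langle\phi_t(z_t),\hat r_t\rangle$.

The forecasts pass all the tests, as we prove in Subsection 4.1.

**Lemma 3** *Suppose $\varepsilon\le1$ and $\rho\varepsilon^2L\ge C_0\Lambda K/k$, as holds in (2). Then $\|\bar z_t\|_*\le F_t+\varepsilon B$. With high probability, even against an adaptive adversary, every test satisfies*

$$\sum_t\langle\phi_t,g_t-z_t\rangle\le\frac{\Delta}{2B}+\sum_t\langle|\phi_t|,c_t\rangle. \tag{4}$$

*In that case $\sum_t\langle y_t,g_t\rangle\ge\sum_tF_t-\Delta-2\varepsilon BT$, and for all intervals $I$ and all $j$,*

$$\max\Big\{\Big|\sum_{t\in I}(\langle w_t,g_t\rangle-F_t)\Big|,\ j\Big|\sum_{t\in I}(\langle s^j_t,g_t\rangle-\tau^j_t)\Big|\Big\}\le\Delta+\varepsilon B|I|. \tag{5}$$

For $|I|\le L$, the right side of (5) is at most $2\Delta$.

Let $k_0$ be the largest power of two not exceeding $\max\{1,k/3\}$, so that $k<6k_0$. The next lemma, proved in Subsection 4.2, gives a feasible action that inserts outside coordinates on the terms in (3).

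**Lemma 4** *Let $j\le k_0$, and let $G$ be a set of at most $j$ coordinates outside $P_t$. Suppose $f_i\ge|v_i|^b/b$ for $i\in G$, and $\sum_{i\in G} f_i\le1$. There is a random action in $\mathcal K$ with mean*

$$w_t+\frac14\sum_{i\in G}\big(v_i\mathbf e_i-f_iw_t-s_t^j\big). \tag{6}$$

*Its feedback gives unbiased estimates of each $g_{t,i}$, $i\in G$, and of $\langle w_t,g_t\rangle$, bounded in absolute value by $8$ and $2B$ respectively.*

**The stations.** For powers of two $j,h\le k_0$, define

$$n=\min\{j,h\},\qquad \Gamma=\frac{40\Delta}{n},\qquad \delta=\Gamma h^{1/b}=40\,\varepsilon L\Big(\frac kh\Big)^{1/a}\frac hn. \tag{7}$$

There is a station $(j,h,\ell)$ for each power of two $\ell\in[\delta/2,L]$. It divides time into consecutive *blocks* of length $\ell$.

A weight $v$ is *admissible* if $|v|^b/b\le1/h$, which implies $|v|\le1.5h^{-1/b}$. The *level* of a weight is the largest power of two $h\le k_0$ for which it is admissible. A coordinate $i$ that stays outside the pool throughout a block $J$ is called

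- *useful* on $J$ if $\Psi^j_{J,i}(v)\ge\Gamma/2$ for some admissible $v$;
- *evident* on $J$ if some $v$ of level $h$ has $\Psi^j_{J,i}(v)\ge\Gamma$, and $\Psi^j_{I,i}(v)\ge-\Lambda\Gamma$ for every prefix $I$ of $J$.

The station examines coordinates with weights scaled down by a factor $\lambda$, which lets it examine many at once. Its remaining parameters are

$$\lambda=\frac h{k_0},\qquad D=k\Big(\frac kh\Big)^{2/a},\qquad \sigma=\min\Big\{1,\frac Dd\Big\},\qquad \pi=\frac{C_0\Lambda\ell}{\delta^2}.$$

Let $j'=j$ if $h=k_0$, and $j'=k_0$ otherwise. Let $\mathcal U=\{(v,f):|v|^b/b\le f\le\lambda^b/h\}$.

> **Algorithm 3** Station $(j,h,\ell)$
>
> Set $q_i=1/d$ for all $i$, and $Z=1/\sigma$. Draw independent uniform thresholds $\zeta_i\in[0,1]$. Recruit $i$ as soon as $q_i\ge\zeta_i$, up to a cap of $C_0k\Lambda$ recruits. In each block $J$:
> 1. Make each $i$ a *scout* independently with probability $\sigma_i=\max\{\sigma,q_i\}$, up to a cap of $C_0\Lambda D$ scouts. Divide the scouts into as few groups of size at most $j'$ as possible. Each scout starts with proposal $(v,f)=(0,0)$ and balance $0$.
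> 2. In an owned round, call at most one group, each with probability $\pi/\rho$. Play the action of Lemma 4 with index $j'$ and the proposals of that group's active scouts. If no group is called, play $w_t$.
> 3. For a called scout, let $\hat g_t$ and $\hat F_t$ be the two estimates of Lemma 4 divided by $\pi$. Otherwise they are zero. In every round, each active scout adds $v\hat g_t-f\hat F_t-\tau_t^{j'}$ to its balance. When called, it updates its proposal in $\mathcal U$ by online gradient ascent on this function, in the coordinates $(v,Bf)$.
> 4. A scout becomes inactive once it is in $P_t$ or its balance is below $-C_0\Lambda\lambda\Gamma$.
> 5. At the end of $J$, *report* each active scout for which $\Psi^j_{J,i}(v)$, computed with $\hat g_t$ in place of $g_{t,i}$, is at least $3\Gamma/4$ for some admissible $v$.
> 6. Let $Y=\sum_{i\text{ reported}}q_i/\sigma_i$. If $Y\le2n$, *accept* the block: set $q_i\leftarrow\min\{1,q_i(1+1/(Z\sigma_i))\}$ for each reported $i$, and then $Z\leftarrow Z+Y/k$.

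The next two lemmas say that scouting is cheap and that evident coordinates lead to useful recruits. We prove them in Subsections 4.3 and 4.4.

**Lemma 5** *Algorithm 3 is well defined. With high probability neither cap is exceeded, every evident scout is reported, and every reported scout is useful. The expected gain in the rounds owned by the station is at least $\rho\,(\mathbb E\sum_tF_t-O(\varepsilon BT))$.*

**Lemma 6** *For each block $J$ of a station, let $A_J$ be a set of coordinates evident on $J$, determined by the layer's entire sequence of pools and forecasts. Suppose $|A_J|\le6n$ and $|\bigcup_JA_J|\le n^*$ for a fixed $n^*\in[k]$. Let $U_J$ count the coordinates that are useful on $J$ and were recruited by this station before $J$. Then*

$$\mathbb E\sum_J|A_J|\le O(\Lambda)\Big(\frac{n^*}\sigma+\mathbb E\sum_J\min\{n,U_J\}\Big).$$

Together these give the matching upper bound, proved in Subsection 4.5.

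**Theorem 7** *Against an oblivious adversary, Algorithm 1 has regret $O(\Lambda^{15}B\sqrt{MT})$ with respect to every comparator with a fixed support and at most $m$ pieces.*

### 4.1. Proof of Lemma 3

Coordinates with $p_i<1$ have $\bar z_i=\vartheta$. Those with $p_i=1$ have $\bar z_i\ge\vartheta$ and always belong to $Q$. Thus $Q$ carries the $k$ largest entries of $\bar z$. The action therefore lies in $\mathcal K$, and

$$\langle y,z\rangle+\langle|y|,c\rangle=\|\bar z\|_* .$$

With $\omega_i=(\bar z_i/\|\bar z\|_*)^{a-1}$, we have

$$\langle|y|,c\rangle=\alpha\sum_{i\in P_t}\omega_i\le\frac{\alpha K}k\sum_{i\in Q}\omega_i\le\varepsilon B.$$

Since $\langle y,z\rangle\le F\le\|\bar z\|_*$, it follows that $\|\bar z\|_*\le F+\varepsilon B$ and $\langle y,z\rangle\ge F-\varepsilon B$. Also,

$$\langle|js^j|,c\rangle\le\langle|w|,c\rangle\le\|\bar z\|_*-F\le\varepsilon B.$$

Hence the remaining assertions follow from (4).

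Step 1 of Algorithm 2 is gradient ascent with gradients of norm at most one, so its regret against any point of the cube is at most $dT$. Consequently $\mathbb E\langle V(z_t),g_t-z_t\rangle\le1/T$, conditionally on the past, on $g_t$, and on the current forecasts of lower layers. The vector $\hat r_t$ is unbiased for $g_t-z_t$ on the pool. Thus the expectation of $\sum_\phi W_\phi$ grows by a factor of at most $1+1/T$ per round.

Fix a test and let $X=\langle\phi_t,\hat r_t\rangle$. As $c_i\le2$, we have $|\eta X|\le1/2$, so all $W_\phi$ stay positive. By Markov's inequality, their final values satisfy $\ln W_\phi\le O(\Lambda)$ with high probability.

Now condition also on $z_t$. Since $\|\phi_t\|_1\le1$,

$$\mathbb EX^2\le\sum_i|\phi_{t,i}|\,\mathbb E\hat r_{t,i}^2\le\langle|\phi_t|,c_t\rangle/(2\eta).$$

Using $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, we get

$$\mathbb E\frac1{1+\eta X}\le\exp\big(-\eta\langle\phi_t,g_t-z_t\rangle+\eta\langle|\phi_t|,c_t\rangle\big).$$

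So $W_\phi^{-1}\exp\big(\eta\sum_t(\langle\phi_t,g_t-z_t\rangle-\langle|\phi_t|,c_t\rangle)\big)$ is a nonnegative supermartingale starting at one. By Markov's inequality and a union bound, with high probability the sum in the exponent is at most $O(\Lambda/\eta)$ for every test. By assumption this is at most $\varepsilon L/2=\Delta/(2B)$. ∎

### 4.2. Proof of Lemma 4

Draw a uniform subset $H\subseteq H_j$ of size $|G|$, and let

$$x=w-w_H+\sum_{i\in G}v_i\mathbf e_i,\qquad \chi=1+\sum_{i\in G}f_i-\frac{\|w_H\|_b^b}b.$$

The vector $x$ is $k$-sparse, and Young's inequality gives $\|x\|_b\le1/a+\|x\|_b^b/b\le\chi$. Moreover $\chi\in[1/2,2]$, because $\|w_H\|_b^b\le k_0/k\le1/2$ when $k\ge2$, and $b=2$ when $k=1$.

Play $x/\chi$ with probability $\chi/4\in[1/8,1/2]$, observing $G$ and the slots outside $H$. Otherwise play $w$. Given $H$, the mean is $w+(x-\chi w)/4$, and averaging over $H$ gives (6). The first outcome reveals $g_{t,i}$ for $i\in G$, and the second reveals $\langle w,g_t\rangle$. Dividing by the probabilities of these outcomes gives the estimates. ∎

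### 4.3. Proof of Lemma 5

Put $\nu=\lambda h^{-1/b}=h^{1/a}/k_0$. The definitions give

$$\nu\delta=\lambda\Gamma,\qquad 1/j'\le\lambda/n. \tag{8}$$

Every $(v,f)\in\mathcal U$ satisfies $f\le1/k_0$, $|v|\le1.5\nu$, and $Bf\le\nu(\lambda^bk/h)^{1/a}\le6\nu$. In particular, Lemma 4 applies to each group. There are $O(\Lambda D/j')$ groups. By (7) and (8), their total call probability is at most

$$O(\Lambda^2)\frac{D\ell}{j'\delta^2}\le O(\Lambda^2)\frac{kn}{j'h}\cdot\frac1{\varepsilon^2L}\le\frac{O(\Lambda^2)}{\varepsilon^2L}\le\rho.$$

Thus the algorithm is well defined.

*The caps.* An accepted block increases $\sum_iq_i$ by at most $Y/Z\le2k\ln(1+Y/(kZ))$, since $Y/(kZ)\le2$. These logarithms telescope, so $\sum_iq_i\le1+2k\ln(1+2T)\le3k\Lambda$. The thresholds $\zeta_i$ affect only higher layers, and so are independent of the $q_i$. As $D\ge k$, Chernoff bounds show that with high probability neither cap is exceeded.

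*The reports.* Since $\ell\ge\delta/2$, we have $\Lambda/\pi\le2\delta/C_0$ and $\pi\ell\ge C_0\Lambda/4$. By Freedman's inequality, the following hold with high probability. Each scout is called at most $2\pi\ell$ times, and on every prefix $I$ of its activity,

$$\Big|\sum_{t\in I}(\hat g_t-g_{t,i})\Big|\le\frac\delta6,\qquad \Big|\sum_{t\in I}(\hat F_t-\langle w_t,g_t\rangle)\Big|\le B\delta. \tag{9}$$

The profits in Step 5 are then accurate to within $1.5h^{-1/b}\delta/6=\Gamma/4$. So reported scouts are useful, and evident scouts are reported provided that they stay active.

Let $v$ witness that a scout $i$ is evident. We claim that, for every prefix $I$,

$$\Psi^{j'}_{I,i}(\lambda v)\ge\lambda\Psi^j_{I,i}(v)\ge-\Lambda\lambda\Gamma. \tag{10}$$

For $h=k_0$, the first inequality is an equality. Otherwise $\lambda\le1/2$, $|v|^b/b>1/(2h)$, and $k\ge3k_0$. The difference of its two sides in round $t$ is then at least

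$$(\lambda-\lambda^b)\frac{|v|^b}bF_t-\tau_t^{k_0}\ge F_t\Big(\frac{1-2^{1-b}}{2k_0}-\frac1{ak}\Big)\ge0,$$

because $1-2^{1-b}\ge(\ln2)/a$ and $3\ln2>2$. This proves (10).

On each prefix, the scout's gradient ascent has regret $O((\nu/\pi)\sqrt{\pi\ell})=O(\lambda\Gamma)$. Compare it with the point $(\lambda v,f)\in\mathcal U$, where $f=|\lambda v|^b/b$. By (5) and (9), the estimated profit of this point differs from $\Psi^{j'}_{I,i}(\lambda v)$ by $O(\nu\delta+f\Delta)=O(\lambda\Gamma)$. The balance therefore stays above $-\Lambda\lambda\Gamma-O(\lambda\Gamma)$, and the scout stays active.

*The gain.* By (6), the expected gain of the station is $\rho\,\mathbb E\sum_t\langle w_t,g_t\rangle$ plus

$$\frac\pi4\,\mathbb E\sum_J\ \sum_{\text{scouts }i}\ \sum_{t\text{ active}}\big(v_tg_{t,i}-f_t\langle w_t,g_t\rangle-\langle s_t^{j'},g_t\rangle\big), \tag{11}$$

where $(v_t,f_t)$ is the scout's current proposal. By (5) and (8), replacing $\langle s_t^{j'},g_t\rangle$ by $\tau_t^{j'}$ changes each inner sum by at most $2\Delta/j'\le\lambda\Gamma$. After this replacement, unbiasedness shows that the expectation equals that of the sum of the final balances.

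One round lowers a balance by at most $O(\nu/\pi)+B/k=O(\lambda\Gamma)$, so every final balance is at least $-O(\Lambda\lambda\Gamma)$. Hence the loss in (11) is at most

$$\pi\cdot\frac T\ell\cdot O(\Lambda D)\cdot\Lambda\nu\delta=O(\Lambda^3)\frac{TD\nu}\delta\le O(\Lambda^3)\frac{BT}{\varepsilon L}\le\rho\varepsilon BT.$$

Applying (5) to $\sum_t\langle w_t,g_t\rangle$ completes the proof. ∎

### 4.4. Proof of Lemma 6

Consider an idealized station with no cap on recruits. Whenever the cap on scouts is exceeded or its reports violate Lemma 5, it instead reports exactly the evident coordinates among all those drawn in Step 1. It agrees with the real station with high probability, so it suffices to analyze it.

Condition on the owners of all rounds, the coins of all lower layers, and the coins of this layer's forecaster. *Because the adversary is oblivious*, this fixes the layer's pools and forecasts for the whole game. It therefore fixes $A_J$ and the set $A_J^+\supseteq A_J$ of useful coordinates. The scouts of each block are still drawn with fresh coins.

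Let $\gamma_J=\min\{n,\sum_{i\in A_J^+}q_i\}$, evaluated at the start of $J$. Given the station's earlier coins,

$$\mathbb E[Y\mathbb 1_{J\text{ accepted}}]\le2\gamma_J,\qquad |A_J|=\mathbb E\sum_{i\in A_J}\frac{\mathbb 1_{i\text{ is a scout}}}{\sigma_i}.$$

We split the terms of the last sum into three kinds.

1. *The block is rejected.* The term of $i$ in $Y$ is at most one, so the sum of $q_{i'}/\sigma_{i'}$ over the other useful scouts exceeds $n$. This event is independent of whether $i$ is a scout, and it has probability at most $\gamma_J/n$ by Markov's inequality. These terms contribute at most $6\gamma_J$ in expectation.
2. *The block is accepted and $q_i=1$.* These terms sum to at most $Y$, so they contribute at most $2\gamma_J$.
3. *The block is accepted and $q_i<1$.* Before truncation, $q_i$ is multiplied by a factor between $2^{1/(Z\sigma_i)}$ and $2$. For each $i$, the product of these factors is at most $2d$. So its terms sum to at most $\Lambda Z_{\rm final}$ over the whole game. As $n^*\le k$, the total over all $i$ is at most $\Lambda(n^*/\sigma+\sum_{J\text{ accepted}}Y)$.

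It follows that $\sum_J|A_J|\le O(\Lambda)(n^*/\sigma+\mathbb E\sum_J\gamma_J)$.

Finally, given the $q_i$, the count $U_J$ is a sum of independent Bernoulli variables with mean at least $\gamma_J$. It dominates such a sum $U$ with mean exactly $\gamma_J\le n$, for which $\mathbb EU^2\le2n\gamma_J$. Since $\min\{n,U\}\ge U-U^2/(4n)$, we get $\mathbb E\min\{n,U_J\}\ge\gamma_J/2$. ∎

### 4.5. Proof of Theorem 7

If $N=0$, then $L=O(\Lambda^{14})$ and the trivial bound suffices. Otherwise fix a comparator with support $S$, and define for each layer

$$R=\sum_t(\langle u_t,g_t\rangle-F_t).$$

We show that $\mathbb ER$ contracts from one layer to the next. The pathwise bounds below hold on the event of Lemma 3.

*Step 1: the regret is bounded by missed profits.* Number $S$ as $i_1,\dots,i_k$ in decreasing order of the time of entry into the pool, starting with those that never enter. Since pools only grow, the coordinates missing in round $t$ are $i_1,\dots,i_{r_t}$ for some $r_t\ge0$. Give $i_r$ the *class* $j(i_r)$, the largest power of two not exceeding $\min\{r,k_0\}$. At most $6j$ coordinates have class $j$.

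Let $u_t^{\rm in}$ be the restriction of $u_t$ to $P_t$. Applying (4) to the unit-vector tests on each piece gives

$$\sum_t\langle u_t^{\rm in},g_t\rangle\le m\Delta+\sum_t\langle|u_t^{\rm in}|,\bar z_t\rangle. \tag{12}$$

Fix $t$. At most $k-r_t$ slots lie in $S$, so there is a set $H$ of $r_t$ slots outside $S$. The vector $|u^{\rm in}|+|w_H|$ is $k$-sparse. By Young's inequality, its $L_b$-norm is at most

$$\chi=\frac1a+\frac{\|u^{\rm in}\|_b^b+\|w_H\|_b^b}b\le2.$$

Its inner product with $\bar z$ is thus at most $\chi F+2\varepsilon B$. Subtracting $\langle|w_H|,\bar z\rangle\ge\|w_H\|_b^bF$ and using $\|u\|_b\le1$, we obtain

$$\langle|u^{\rm in}|,\bar z\rangle\le F-\sum_{r\le r_t}\frac{|u_{i_r}|^b}bF-\frac{\|w_H\|_b^b}aF+2\varepsilon B.$$

The $r$th lowest slot $i$ of $H$ has $|w_i|^bF/a\ge\tau^j$ for every $j\le r$. Hence $\|w_H\|_b^bF/a\ge\sum_{r\le r_t}\tau^{j(i_r)}$.

For a piece $I$, let $u_{I,i}$ be the weight of $i$, and let $I(i)$ be the interval of rounds in $I$ in which $i$ is outside the pool. Then (12) yields

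$$R\le3\varepsilon BT+\sum_{\text{pieces }I}\ \sum_{i\in S}\Psi^{j(i)}_{I(i),i}(u_{I,i}). \tag{13}$$

*Step 2: missed profits produce evident coordinates.* Consider one term of (13). Its *type* is $(j,h)$, where $j=j(i)$ and $h$ is the level of $u_{I,i}$. Call a dyadic interval inside $I(i)$ *large* if it has length at most $L$ and profit at least $\Gamma$. Call it *minimal* if it is large and no proper dyadic subinterval is large.

Prices are nonnegative, so a large interval has length at least $\delta/1.5>1$. It is therefore a block of some station $(j,h,\ell)$. A proper suffix of a minimal block is a disjoint union of at most $\Lambda$ dyadic intervals that are not large. So every prefix has profit at least $-\Lambda\Gamma$, and $i$ is evident on the block.

Partition $I(i)$ into at most $|I|/L+2\Lambda$ dyadic intervals of length at most $L$, and repeatedly halve the large ones. Each halved interval contains a minimal block, and each minimal block lies in at most $\Lambda$ halved intervals. The term is thus at most

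$$\Gamma\big(|I|/L+2\Lambda+\Lambda\cdot\#\{\text{minimal blocks}\}\big).$$

For a block $J$ of station $(j,h,\ell)$, let $A_J$ contain those $i$ for which $J$ is minimal in a term of type $(j,h)$. Each piece has at most $6n$ terms of this type. Indeed, there are at most $6j$ of them. If $h<j$, then $h<k_0$, so each has $|u_{I,i}|^b>1/(2h)$ and there are at most $2h$. Hence $|A_J|\le6n$. Summing over the at most $\Lambda^2$ types, and using $T/L\le2M$, gives

$$R\le O(\Lambda^3\varepsilon BT)+\Lambda\sum_{\text{stations}}\Gamma\sum_J|A_J|.$$

Lemma 6 applies with $n^*=\min\{k,6j,6nm\}$. We claim that

$$n^*/(n\sigma)\le6M. \tag{14}$$

Since $j/n\le k/h$, we have $n^*/n\le6x$ for $x=\min\{m,k/h\}$. This proves (14) when $\sigma=1$. Otherwise $1/\sigma\le(d/k)x^{-2/a}$, so the ratio is at most $6(d/k)x^{2/b-1}$. As $1\le x\le\min\{m,k\}$, this is at most $6M$.

By (14), $\Gamma n^*/\sigma=O(M\Delta)=O(\varepsilon BT)$. Writing $\mu_J=\min\{n,U_J\}/n$, we conclude that

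$$\mathbb ER\le O(\Lambda^5\varepsilon BT)+O(\Lambda^2)\sum_{\text{stations}}\Delta\,\mathbb E\sum_J\mu_J. \tag{15}$$

*Step 3: useful recruits improve the next layer.* Mark the quantities of the next layer by a superscript $+$, and fix a station. In each block $J$, choose a set $G_J$ of $n\mu_J$ useful recruits, with witnessing weights $v_i$, and put $f_i=|v_i|^b/b\le1/n$. For $t\in J$, let $\tilde x_t$ be the vector (6) with index $j$. It lies in the convex hull of $\mathcal K$ and is supported in $P_t^+$.

By (5), each chosen recruit adds at least $\frac14(\Gamma/2-2\Delta/h-2\Delta/j)\ge4\Delta/n$ to the gain on its block. So

$$\sum_t\langle\tilde x_t,g_t\rangle\ge\sum_tF_t-2\varepsilon BT+4\Delta\sum_J\mu_J. \tag{16}$$

To bound the same sum from above, write

$$\tilde x_t=\beta_Jw_t+\frac{|G_J|}{4j}(w_t-js_t^j)+\frac14\sum_{i\in G_J}v_i\mathbf e_i,\qquad 1-\frac{\mu_J}2\le\beta_J\le1.$$

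We express this as a nonnegative combination of tests of the next layer. For the first part, use $\beta_J=\int_0^1\mathbb 1_{\beta_J>x}\,dx$. For each $x$, the blocks with $\beta_J>x$ form at most $1+\#\{J:\beta_J\le x\}$ intervals. As $\Delta^+\le\Delta$, the constant terms in (4) then sum to at most $\Delta(1+\sum_J\mu_J/2)$. The second part contributes at most $\Delta\mu_J/4$ per block. So does the third, since $|v_i|\le1.5h^{-1/b}\le1.5B/n$.

There is no cancellation among the three parts, because $w_t-js_t^j$ has the signs of $w_t$ and $G_J$ is disjoint from $P_t$. Therefore

$$\sum_t\langle\tilde x_t,g_t\rangle\le\sum_t\langle|\tilde x_t|,\bar z_t^+\rangle+\Delta+\Delta\sum_J\mu_J\le\sum_tF_t^++2\varepsilon BT+\Delta\sum_J\mu_J.$$

Together with (16), this gives

$$0\le3\Delta\sum_J\mu_J\le R-R^++4\varepsilon BT. \tag{17}$$

Taking $\tilde x_t=w_t$ shows that the right side is nonnegative even if the layer has no stations.

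*Step 4: summing over layers.* Let $\bar R_l$ be the expectation of $R$ in layer $l$. There are at most $\Lambda^3$ stations, and the constants in (15) do not depend on $C_1,C_2,C_3$. So for large $C_1$, (15) and (17) imply, for $l<N$ and an absolute constant $C\ge1$,

$$\bar R_l\le\kappa\,(\bar R_l-\bar R_{l+1}+C\varepsilon_lBT).$$

That is, $\bar R_{l+1}\le(1-1/\kappa)\bar R_l+C\varepsilon_lBT$. Since $\bar R_1\le BT$, induction gives $\bar R_l\le2C\kappa\varepsilon_lBT$.

By Lemmas 3 and 5, each module of layer $l$ contributes at most $\rho_l(\bar R_l+O(\varepsilon_lBT))$ to the regret. By (5), the rounds with no owner contribute $O(\kappa\varepsilon_NBT)$. The regret is thus at most

$$O(\kappa BT)\Big(\varepsilon_N+\sum_{\text{modules}}\rho_l\varepsilon_l\Big).$$

The rates sum to at most one, and there are $O(\Lambda^9)$ modules. By Cauchy–Schwarz, the last sum is at most $(\sum\rho_l\varepsilon_l^2)^{1/2}=O(\Lambda^{10}/\sqrt L)$. By the maximality of $N$, the total rate of $N+1$ layers exceeds one. This total is $O(\Lambda^3\kappa\rho_N)$, so $\varepsilon_N=O(\Lambda^{10}/\sqrt L)$ as well. The theorem follows from $L>T/(2M)$. ∎

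## 5. Extensions

Theorem 7 assumes both a fixed support and an oblivious adversary. We now show that dropping either assumption makes the two costs multiply. Throughout this section $T\ge m$, and

$$R_\times=B\min\{T,\sqrt{mdT/k}\}.$$

### 5.1. Changing supports

Suppose that the comparator may use an arbitrary vector of $\mathcal K$ on each piece.

**Theorem 8** *With changing supports, the minimax regret is $\Omega(R_\times/\bar a)$ and $O(\sqrt\Lambda\,R_\times)$. The lower bound uses an oblivious adversary, and the upper bound also holds against an adaptive one.*

**Proof** For the lower bound, concatenate $m$ independent copies of Lemma 1 with $s=k$ and $T_0=\lfloor T/m\rfloor$.

For the upper bound, run Algorithm 2 alone with $P_t=[d]$, $K=d$, $\rho=1$, $L=T/m$ and $\varepsilon=\sqrt{C_0\Lambda md/(kT)}$. If $\varepsilon>1$, the claim is trivial. Otherwise Lemma 3 applies. Inequality (12) does not use a common support, and it bounds the comparator's gain by $\sum_tF_t+2\varepsilon BT$. Lemma 3 also gives $\sum_t\langle y_t,g_t\rangle\ge\sum_tF_t-3\varepsilon BT$. The regret is thus $O(\varepsilon BT)$. ∎

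### 5.2. Adaptive adversaries

Now keep the support fixed, but let $g_t$ depend on the learner's earlier actions. The adversary can then switch off a coordinate as soon as the learner has learned something about it, which makes recruiting useless. We prove the following in Appendix A.

**Theorem 9** *Against an adaptive adversary, the minimax regret with a fixed support is $\Omega(R_\times)$ and $O(\sqrt\Lambda\,R_\times)$. The lower bound holds with a comparator fixed before the game.*

For example, take $b=2$, $m=d/k$ and $T\ge\max\{d,m^2\}$. The minimax regret is $\tilde\Theta(\sqrt{dT})$ against an oblivious adversary and $\tilde\Theta(d\sqrt{T/k})$ against an adaptive one.

## Appendix A. Proof of Theorem 9

The upper bound follows from Theorem 8. For the lower bound, take $m$ phases of length $T_0=\lfloor T/m\rfloor$, with zero gains in any remaining rounds. Let $\epsilon=\frac18\min\{1,\sqrt{d/(kT_0)}\}$.

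At the start of each phase, draw a fresh uniform $\xi\in\{-1,1\}^d$ and declare every coordinate *live*. A live coordinate $i$ has independent gains in $\{-1,1\}$ with mean $\epsilon\xi_i$. Let $\mu_i$ be the posterior mean of $\xi_i$ given the learner's observations, which the adversary can compute. Once $|\mu_i|>1/4$, coordinate $i$ stops being live and has gain zero for the rest of the phase. This rule depends only on the observations, so the posterior remains a product distribution.

Given the learner's past, every coordinate has mean gain at most $\epsilon/4$ in absolute value. The learner therefore gains at most $\epsilon B/4$ per round in expectation.

One observation of a live coordinate raises $\mu_i^2$, in conditional expectation, by

$$\frac{\epsilon^2(1-\mu_i^2)^2}{1-\epsilon^2\mu_i^2}\le\epsilon^2.$$

So $\mathbb E\|\mu\|_2^2\le\epsilon^2kT_0$ throughout the phase. The expected number of coordinates that are no longer live is thus at most $16\epsilon^2kT_0\le d/4$.

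Choose a uniform $k$-set $S$ once, independently of everything else, and let the comparator play $k^{-1/b}\xi_S$ in each phase. In every round, the expected number of live coordinates in $S$ is at least $3k/4$. The comparator therefore gains at least $3\epsilon B/4$ per round in expectation, and the regret is at least

$$\tfrac12\epsilon BmT_0\ge R_\times/32.$$

By averaging, we can fix $S$ and all the vectors $\xi$ while keeping this bound. This fixes the comparator before the game. ∎
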